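# Limits of the Triangle Inequalities for Three Maximum Graph Bisection Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct integrality gaps for the semidefinite relaxation of Halperin and Zwick, with *all* its triangle inequalities, on weighted instances of three bisection problems. For MAX $\frac n2$-DIRECTED-UNCUT we show that the integrality ratio is at most $\alpha_{LLZ}=0.94016\ldots$, the MAX 2-SAT constant. Our vector solutions are uncorrelated, as the best current algorithms require, and for such solutions this bound is tight. For MAX $\frac n2$-UNCUT and MAX $\frac n2$-DENSE-SUBGRAPH we show that the ratio is *strictly* smaller than the Goemans–Williamson constant, by a margin that we do not estimate. This holds even for regular graphs and uncorrelated solutions. Both results come from a generic construction which, under a compatibility condition on the biases, makes a Gaussian gap instance satisfy the triangle inequalities with an arbitrarily small loss.

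## 1 Introduction

Halperin and Zwick [HZ01], building on Goemans and Williamson [GW95] and Frieze and Jerrum [FJ97], approximate six maximum bisection problems using one semidefinite relaxation. Its distinguishing feature is the use of the triangle inequalities on all triples of vectors. Raghavendra and Tan [RT12] later showed how to compute solutions that are also *uncorrelated*, and these are much easier to round. Austrin, Benabbas and Georgiou [ABG16] use them to obtain the ratio 0.8776 for MAX $\frac n2$-BISECTION. They also obtain the ratio $\alpha_{LLZ}$ of Lewin, Livnat and Zwick [LLZ02] for MAX 2-SAT with a bisection constraint. The latter problem contains MAX $\frac n2$-DIRECTED-UNCUT, which was introduced in [HZ01]. Wu, Du and Xu [WDX15] apply this approach to all six problems. We ask here how much *any* rounding of the relaxation can achieve.

For MAX CUT the answer is known. Feige and Schechtman [FS02] show that the integrality ratio is $\alpha_{GW}=0.87856\ldots$ without the triangle inequalities, and at most about 0.891 with them. Khot and Vishnoi [KV15] show that it is $\alpha_{GW}$ in both cases. Taking two copies of the graph transfers this bound to MAX $\frac n2$-BISECTION. Brakensiek, Huang, Potechin and Zwick [BHPZ25], in the work closest to ours, obtain the bound 0.87853 for that problem. Their solutions are uncorrelated, but are only required to satisfy the triangle inequalities that involve an edge and the special vector $v_0$.

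Three of the six problems behave differently: MAX $\frac n2$-UNCUT, MAX $\frac n2$-DENSE-SUBGRAPH and MAX $\frac n2$-DIRECTED-UNCUT. They reward keeping vertices together, and are trivial without the size constraint. Taking two copies of a graph is now useless, since each copy can be placed on its own side. Gaps with triangle inequalities are known for sparsest cut and balanced separators [DKSV06, KM13, OAI26], but they are analyzed only up to constant factors or worse. For the maximization problems, these constants determine the ratio.

We give a construction that loses no constant factor, and apply it to these three problems. As far as we know, no earlier construction with all the triangle inequalities reached even $\alpha_{GW}$ for the two undirected problems, or 0.9440 for the directed one. The results are stated in Sect. 2. They are unconditional statements about the relaxation, and we make no claim of NP-hardness.

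## 2 The Problems and Their Relaxation

Let $G=(V,E)$ be a directed graph on an even number $n$ of vertices, with nonnegative edge weights $w_{ij}$ that sum to 1. We call $G$ *regular* if all weighted indegrees and outdegrees are equal. Given a bisection $(S,T)$, let $x_i=1$ for $i\in S$ and $x_i=-1$ for $i\in T$. Each problem asks to maximize $\sum w_{ij}P(x_i,x_j,x_ix_j)$, where $P$ is the affine function given in Table 1. Directions play no role in the first two problems. In all three, $P$ is increasing in its last argument.

The relaxation of [HZ01], with the sign of $v_0$ reversed, maximizes
$$\sum w_{ij}\,P(v_0\cdot v_i,\;v_0\cdot v_j,\;v_i\cdot v_j)$$
over unit vectors $v_0,\dots,v_n$ that satisfy $\sum_{i=1}^n v_i=0$ and, for all $0\le i,j,k\le n$,
$$v_i\cdot v_j+v_j\cdot v_k+v_i\cdot v_k\ge-1,\qquad -v_i\cdot v_j-v_j\cdot v_k+v_i\cdot v_k\ge-1 .$$
The *integrality ratio* is the infimum, over all instances, of the value of the best bisection divided by the value of the relaxation.

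Let $v_i^\perp$ be the normalized component of $v_i$ orthogonal to $v_0$. (If $v_i=\pm v_0$, take a new unit vector orthogonal to all the others.) A solution is *$\epsilon$-uncorrelated* if $n^{-2}\sum_{i,j\ge1}|v_i^\perp\cdot v_j^\perp|\le\epsilon$.

| problem | $P(p,q,z)$ | ratio achieved in [HZ01] | Gaussian bound, no triangle inequalities | our bound, all triangle inequalities |
|---|---|---|---|---|
| MAX $\frac n2$-UNCUT | $\frac{1+z}2$ | 0.6436 | $\alpha_{GW}$ | $<\alpha_{GW}$ |
| MAX $\frac n2$-DENSE-SUBGRAPH | $\frac{1+p+q+z}4$ | 0.6221 | $\alpha_{GW}$ | $<\alpha_{GW}$ |
| MAX $\frac n2$-DIRECTED-UNCUT | $\frac{3-p+q+z}4$ | 0.8118 | $0.9439\ldots$ | $\alpha_{LLZ}=0.9401\ldots$ |

**Table 1.** The three problems. The fourth column gives the standard bound obtained from the Gaussian noise graph and Borell's theorem [Bor85].

**Theorem 1.** *For every $\epsilon>0$ there is a weighted instance of* MAX $\frac n2$-DIRECTED-UNCUT *with an $\epsilon$-uncorrelated feasible solution of value $z\ge0.9$, in which every bisection has value at most $(\alpha_{LLZ}+\epsilon)z$.*

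The constant is optimal. The rounding of [ABG16] turns any $\epsilon$-uncorrelated feasible solution of value $z$ into a bisection of expected value at least $\alpha_{LLZ}\,z-2\sqrt\epsilon$ (see Sect. 7.1).

**Theorem 2.** *There is a constant $\alpha^*<\alpha_{GW}$ such that, for every $\epsilon>0$, some regular weighted graph has an $\epsilon$-uncorrelated feasible solution with the following property. For both* MAX $\frac n2$-UNCUT *and* MAX $\frac n2$-DENSE-SUBGRAPH*, every bisection has value at most $\alpha^*$ times the value of this solution.*

## 3 Techniques Used by Our Construction

### 3.1 Matching a code to a tensor power

As in [KV15, DKSV06, RS09], our vectors are sums of $\ell$-th tensor powers of points of a cube. For large $\ell$ such vectors nearly satisfy the triangle inequalities. However, an edge of correlation $\beta$ gets the inner product $\beta^\ell$, and this is the usual source of loss.

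We cancel the loss by taking the cube modulo an $(\ell-2)$-wise independent code. Functions on the quotient have correlation at most $\beta^{\ell-1}$ across an edge, so actual cuts lose almost exactly as much as the vectors. The code must be small enough to leave the tensor powers under control, and dual BCH codes have the right size. Quotients by codes appear, for other purposes, in [KV15, KN06].

### 3.2 Using multisets as vertices

A vertex of our graph is an unordered collection of many points, an idea taken from Raghavendra, Steurer and Tulsiani [RST12]. No single point can then have much influence on a cut. We deduce the Gaussian bound by an induction in the style of De, Mossel and Neeman [DMN13].

### 3.3 Sampling the points

The inequalities that involve $v_0$ forbid vectors with different biases from being too close. We keep them apart by random sampling, as in [FS02] (see also [BHHS11]).

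## 4 Blueprints and the Function $J_\rho$

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\Psi=2\Phi-1$. Let $(Z_1,Z_2)$ be standard normal variables with correlation $\rho$ and joint density $\phi_\rho$. For $r_k=\Psi(t_k)\in[-1,1]$, define
$$J_\rho(r_1,r_2)=E[\operatorname{sgn}(t_1+Z_1)\operatorname{sgn}(t_2+Z_2)].$$
Then $J_\rho(0,0)=\frac2\pi\arcsin\rho$. With $\lambda_k=\sqrt{\phi_\rho(t_1,t_2)}/\phi(t_k)$, differentiation gives
$$\partial_1J=\Psi\Big(\frac{t_2-\rho t_1}{\sqrt{1-\rho^2}}\Big),\qquad \partial_\rho J=4\phi_\rho(t_1,t_2),\qquad \partial_k^2J=-\rho\lambda_k^2,\qquad\partial_1\partial_2J=\lambda_1\lambda_2. \tag{1}$$
For $0<\rho<1$, it follows that $J_\rho(r_1,r_2)\ge r_1r_2$, and that $J_\rho$ is concave and 1-Lipschitz in each variable separately. We write
$$J(r_1+u_1,r_2+u_2)=J(r_1,r_2)+u_1\partial_1J+u_2\partial_2J+R_1+R_2+R_{12}. \tag{2}$$
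Here $R_k\le0$ is the remainder when only $r_k$ is changed, and $R_{12}$ is the integral of $\partial_1\partial_2J$ over the rectangle. The Lipschitz property gives $|R_{12}|\le2\min(|u_1|,|u_2|)$.

We describe instances by *blueprints*, following [Aus10, BHPZ25]. A blueprint consists of:

- a finite set of *types* $i$, with positive rational masses $\mu_i$ that sum to 1;
- biases $b_i\in(-1,1)$ with $\sum\mu_ib_i=0$;
- a distribution $\nu$ on ordered pairs of distinct types, with a correlation $\rho_{ij}\in(0,1)$ for each pair in its support.

Let $s_i=\sqrt{1-b_i^2}$ and $\bar\rho=\max\rho_{ij}$. The blueprint is *admissible* if
$$b_ib_j+\bar\rho\,s_is_j\le1-|b_i-b_j|\qquad\text{for all types } i,j. \tag{3}$$
Its completeness and soundness are
$$\mathrm{comp}=E_\nu\,P(b_i,\,b_j,\,b_ib_j+\rho_{ij}s_is_j),$$
$$\mathrm{sound}=\max\Big\{E_\nu\,P(r_i,\,r_j,\,J_{\rho_{ij}}(r_i,r_j))\ :\ r_i\in[-1,1],\ \sum\mu_ir_i=0\Big\}.$$

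## 5 A Generic Construction

Fix an admissible blueprint. We choose, in this order, a small $\eta>0$, an even integer $\ell$, an integer $K$, and an integer $M$ such that $M+1$ is a power of 2. Each integer is sufficiently large in terms of the earlier parameters. We put $m=K^2$ and $\beta_{ij}=\rho_{ij}^{1/(\ell-1)}$. In Sects. 5 and 6, $o(1)$ refers to $M\to\infty$. Constants in $O(\cdot)$ depend only on the blueprint, unless stated otherwise.

### 5.1 The code

A *point* is an element of the multiplicative group $\{\pm1\}^M$, and $\langle u,v\rangle=\frac1M\sum_k u_kv_k$. Let $C$ be the dual of the binary BCH code of length $M$ and designed distance $\ell-1$, viewed as a subgroup. We use three standard facts [MS77]:

- $|C|\le(M+1)^{\ell/2-1}$.
- A uniform element of $C$ has $(\ell-2)$-wise independent uniform coordinates.
- Distinct $g,g'\in C$ satisfy $|\langle g,g'\rangle|=O(\ell/\sqrt M)$ (the Carlitz–Uchiyama bound).

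The first two imply that for all points $u,v$,
$$\sum_{g\in C}\langle gu,v\rangle^{\ell-2}\le|C|\,(\ell-3)!!\,M^{1-\ell/2}\le B, \tag{4}$$
where $B$ depends only on $\ell$. Define $a(u,v)=\max_{g\in C}|\langle gu,v\rangle|$. The triangle inequality for the Hamming distance gives
$$a(u,w)\ge a(u,v)+a(v,w)-1. \tag{5}$$

Let $u,v$ be uniform points whose coordinate pairs are independent and have correlation $\beta$. Suppose that $F$ is determined by the coset $Cu$ and private randomness, and $G$ by the coset $Cv$ and independent private randomness. We then call $(F,G)$ a *$\beta$-pair*. Every real $\beta$-pair satisfies
$$E[FG]\le E[F]E[G]+\beta^{\ell-1}\|F\|_2\|G\|_2,\qquad E|FG|\le\|F\|_{1+\beta}\|G\|_{1+\beta}. \tag{6}$$
Indeed, by Jensen's inequality we may average out the private randomness. The first bound then holds because a $C$-invariant function has no Fourier coefficients of degrees $1,\dots,\ell-2$. The second is the two-function hypercontractive inequality [O'D14, Ch. 9–10].

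**Lemma 1.** *Let $\rho=\beta^{\ell-1}\in(0,1)$. There is a $\tau>0$, depending only on $\rho,\ell,\eta$, such that every $\beta$-pair with values in $[-1+\eta,1-\eta]$ and variances at most $\tau$ satisfies*
$$E\,J_\rho(F,G)\le J_\rho(EF,EG)+\eta\,(\operatorname{Var}F+\operatorname{Var}G).$$

*Proof.* Constants here may depend on $\rho$ and $\eta$. Let $X=F-EF$, $Y=G-EG$ and $\sigma^2=EX^2+EY^2$. For a small $\xi>0$, let $X'=X\,1_{|X|\le\xi}$ and $X''=X-X'$, and define $Y',Y''$ in the same way.

Apply (2) at $(EF,EG)$. The linear terms have mean zero. Using (1), and using $R_k\le0$ for the large increments, we get
$$R_1+R_2+R_{12}\le\lambda_1\lambda_2X'Y'-\tfrac\rho2(\lambda_1^2X'^2+\lambda_2^2Y'^2)+O\big(\xi(X^2+Y^2)+|X''Y|+|XY''|\big).$$
We have $|EX'|=|EX''|\le\sigma^2/\xi$, and similarly for $Y'$. By (6) and the AM–GM inequality, the explicit quadratic terms therefore have expectation at most $O(\sigma^4/\xi^2)$.

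Let $\kappa=\frac1{1+\beta}-\frac12>0$. By (6) and Hölder's inequality,
$$E|X''Y|\le\Pr[|X|>\xi]^{\kappa}\,\|X\|_2\|Y\|_2\le(\tau/\xi^2)^\kappa\sigma^2,$$
and the same bound holds for $E|XY''|$. The total is at most $O(\xi+\tau/\xi^2+(\tau/\xi^2)^\kappa)\,\sigma^2$. Choose $\xi$, and then $\tau$, small enough. $\square$

### 5.2 The sample

Let $\Sigma$ be a finite grid in $[-1+\eta,1-\eta]$ that contains the endpoints and has mesh at most $\eta/m$. The following lemma is proved in Appendix A.

**Lemma 2.** *There are lists of points $X_i$, one for each type, and distributions $\pi_{ij}$ on $X_i\times X_j$ with uniform marginals, one for each pair in the support of $\nu$, with these properties.*

*(a) With probability $1-o(1)$ under $\pi_{ij}$, we have $a(u,v)\ge\beta_{ij}-o(1)$.*

*(b) For all $f:X_i\to\Sigma$ and $f':X_j\to\Sigma$, the law of $(f(u),f'(v))$ under $\pi_{ij}$ is within total variation distance $o(1)$ of the law of a $\Sigma$-valued $\beta_{ij}$-pair. The error is uniform in $f,f'$.*

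*(c) All but an $o(1)$ fraction of the points $u\in X_i$ are* separated*, meaning that $a(u,v)^\ell\le\bar\rho$ for all $j\ne i$ and all $v\in X_j$.*

*(d) For all $i,j$, all but an $o(1)$ fraction of the pairs in $X_i\times X_j$ satisfy $a(u,v)\le M^{-1/3}$.*

### 5.3 The graph

A *state* of type $i$ is a multiset of $m$ entries of $X_i$. Its weight is $\mu_i$ times the probability of obtaining it by $m$ independent uniform draws. The weight of an edge between two states is its probability in the following experiment.

1. Choose $(i,j)$ according to $\nu$.
2. Choose $(u_1,v_1),\dots,(u_{m-K},v_{m-K})$ independently from $\pi_{ij}$.
3. Choose $K$ further pairs $(u_k,v_k)$ independently and uniformly from $X_i\times X_j$.
4. Output the edge from $\{u_1,\dots,u_m\}$ to $\{v_1,\dots,v_m\}$.

Finally, we replace each state by a *cloud* of vertices whose size is proportional to its weight. We make every cloud contain at least $M$ vertices, and make the total number of vertices even. The weight of each edge is spread evenly over all pairs of vertices in its two clouds. If both marginals of $\nu$ equal $\mu$, the resulting graph is regular.

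## 6 The Integrality Ratio of the Generic Construction

### 6.1 The value of a bisection

Fix a bisection. For a state of type $i$, let $f_i(u_1,\dots,u_m)$ be $1-\eta$ times the average of the $\pm1$ labels in its cloud. The function $f_i$ is symmetric. Its mean $r_i$ satisfies $\sum\mu_ir_i=0$. The value of the bisection is
$$E_\nu\,P(r_i,r_j,E[f_if_j])+O(\eta),$$
where the inner expectation is over steps 2 and 3.

Fix $(i,j)$ and write $J=J_{\rho_{ij}}$. Let $F_k=E[f_i\mid u_1,\dots,u_k]$ and $G_k=E[f_j\mid v_1,\dots,v_k]$. Because of step 3,
$$E[f_if_j]=E[F_{m-K}G_{m-K}]\le E\,J(F_{m-K},G_{m-K}).$$

Let $k\le m-K$, and condition on the first $k-1$ pairs. Then $f_i$ is a symmetric function of more than $K$ independent points. Its centered conditional expectations given each single point are orthogonal and have equal norms. By Bessel's inequality, $F_k$ has conditional variance at most $1/K$. The same holds for $G_k$.

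Round $F_k$ and $G_k$ to the grid $\Sigma$ and apply Lemma 2(b). We obtain a $\beta_{ij}$-pair with variances at most $2/K$, to which Lemma 1 applies when $K$ is large. Since $J$ is Lipschitz, we have, conditionally,
$$E\,J(F_k,G_k)\le J(F_{k-1},G_{k-1})+\eta(\operatorname{Var}F_k+\operatorname{Var}G_k)+O(\eta/m).$$
The expected conditional variances of a martingale with values in $[-1,1]$ sum to at most 1. Summing over $k$ gives $E[f_if_j]\le J(r_i,r_j)+O(\eta)$. Thus **every bisection has value at most $\mathrm{sound}+O(\eta)$.**

### 6.2 The vectors

Call a state *good* if all its points are separated and any two of its $m$ points satisfy $a\le M^{-1/3}$. By Lemma 2(c,d), the good states have total weight $1-o(1)$. Write $a(U,v)=\max_{u\in U}a(u,v)$.

**Lemma 3.** *For every good state $U$ and every point $v$,*
$$a(U,v)^\ell\le\sum_{u\in U}\sum_{g\in C}\langle gu,v\rangle^\ell\le a(U,v)^\ell+2^{1-\ell/2}+o(1).$$

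*Proof.* The lower bound holds because $\ell$ is even. For the upper bound, fix $\xi>0$. By (4), the terms with $|\langle gu,v\rangle|\le\xi$ contribute at most $mB\xi^2$. Also by (4), the number of remaining terms is bounded independently of $M$.

The points $gu$ have pairwise inner products $o(1)$. Hence the squares of the remaining inner products sum to at most $1+o(1)$, and all but the largest of these squares are at most $\frac12+o(1)$. The remaining terms, apart from the largest, thus contribute at most $2^{1-\ell/2}+o(1)$. As $\xi$ is arbitrary, the claim follows. $\square$

For a good state $U$, let $y_U$ be the normalization of
$$(m|C|)^{-1/2}\sum_{u\in U}\sum_{g\in C}(gu)^{\otimes\ell}.$$
Before normalization, the inner product of two such vectors is $\frac1m\sum_{u\in U,\,v\in V}\sum_g\langle gu,v\rangle^\ell$. By Lemma 3, their squared norms lie in $[1,1+O(1/\ell)]$. Each state that is not good receives a unit vector $y_U$ orthogonal to all the others.

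Let $k(U,V)=y_U\cdot y_V$, which is always nonnegative. For good $U$ and $V$, Lemma 3 gives
$$k(U,V)=\frac1m\sum_{v\in V}a(U,v)^\ell+O(1/\ell). \tag{7}$$
For good $U,V,W$, we claim that
$$k(U,W)\ge\frac1m\sum_{v\in V}a(U,v)^\ell\,a(W,v)^\ell-O(1/\ell). \tag{8}$$

To prove (8), fix $v\in V$, and let $u\in U$ and $w\in W$ attain $p=a(U,v)$ and $q=a(W,v)$. The points $v$ with $p\le\frac34$ contribute at most $(3/4)^\ell$ to the average. The other points are assigned distinct points $u$, by (5) and the goodness of $V$. So they account for distinct terms of $k(U,W)$. By (5), $a(u,w)\ge pq-(1-p)(1-q)$. Therefore
$$a(u,w)^\ell\ge(pq)^\ell-\ell\,p^{\ell-1}(1-p)\,q^{\ell-1}(1-q)\ge(pq)^\ell-1/\ell,$$
and (8) follows.

Let $z_0$ be a unit vector orthogonal to all the $y_U$. For a state $U$ of type $i$, let $z_U=b_iz_0+s_iy_U$.

**Lemma 4.** *The unit vectors $z_0$ and $z_U$ satisfy all the triangle inequalities up to an additive error of $O(1/\ell)$.*

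*Proof.* Inequalities with a repeated vector hold for all unit vectors, so we consider distinct states. Call $\theta\in[0,1]$ *allowed* for the types $i,j$ if $i=j$ or $\theta\le\bar\rho$. In that case, by (3), there are two $\pm1$ random variables with means $b_i,b_j$ and correlation coefficient $\theta$. There are three kinds of inequalities.

First, suppose that every inner product between two states appears with a plus sign. The inequality holds when the corresponding values of $k$ are zero, as it then describes independent $\pm1$ variables. It continues to hold because $k\ge0$.

Second, consider $z_U\cdot z_V\le1-|z_0\cdot z_U-z_0\cdot z_V|$. By (7) and separation, $k(U,V)$ is within $O(1/\ell)$ of an allowed value. The inequality holds at that value.

Third, consider $-z_U\cdot z_V-z_V\cdot z_W+z_U\cdot z_W\ge-1$. For $v\in V$, let $\theta_v=a(U,v)^\ell$ if $U$ and $V$ are good, and let $\theta_v=0$ otherwise. Define $\theta'_v$ in the same way using $W$. These values are allowed. So there is a Markov chain of three $\pm1$ variables, with the biases of $U,V,W$, whose consecutive correlations are $\theta_v$ and $\theta_v'$. Since the middle variable is binary, the two ends have correlation $\theta_v\theta_v'$.

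Thus the inequality holds when $k(U,V),k(V,W),k(U,W)$ are replaced by $\theta_v,\theta'_v,\theta_v\theta'_v$. Its left-hand side is affine in these three numbers and increasing in the last. Average over $v$, and use (7) and (8). $\square$

It remains to satisfy the constraints exactly. If $U,V$ are independent random states, then (4) and Lemma 2(d) give $E\,k(U,V)=o(1)$. Since $\sum\mu_ib_i=0$, the mean $\bar z=E\,z_U$ has norm $o(1)$. For a vertex $p$ in the cloud of $U$, put
$$v_p=\sqrt{1-\eta}\,(z_U-\bar z)+e_p,\qquad\text{and put}\qquad v_0=\sqrt{1-\eta}\,z_0+\sqrt\eta\,e_0 .$$
Here $e_0$ is a new orthogonal unit vector. The vectors $e_p$ of each cloud form a centered regular simplex in a new orthogonal subspace, scaled so that $\|v_p\|=1$. Then $\sum_{p\ge1}v_p=0$.

The inner product of any two of these vectors with different indices is $1-\eta$ times that of the corresponding vectors $z$, up to $o(1)$. When $\ell$ is large in terms of $\eta$, Lemma 4 shows that all the triangle inequalities hold. Also, for distinct vertices $p,q$ in the clouds of $U,V$,
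$$|v_p^\perp\cdot v_q^\perp|=O(\eta+k(U,V)).$$
So the solution is $O(\eta)$-uncorrelated.

By Lemma 2(a) and (7), a random edge of type $(i,j)$ satisfies, with probability $1-o(1)$,
$$k(U,V)\ge(1-1/K)\,\rho_{ij}^{\ell/(\ell-1)}-O(1/\ell)\ge\rho_{ij}-\eta .$$
The solution therefore has value at least $\mathrm{comp}-O(\eta)$. We have proved:

**Theorem 3.** *For every admissible blueprint and every $\epsilon>0$, there is a weighted graph with an $\epsilon$-uncorrelated feasible solution of value at least $\mathrm{comp}-\epsilon$, in which every bisection has value at most $\mathrm{sound}+\epsilon$. This holds for each of the three problems in Table 1. If both marginals of $\nu$ equal $\mu$, the graph is regular.*

## 7 Choosing the Blueprints

For $r=\Psi(t)$, equation (1) gives
$$\frac{d}{dr}J_\rho(r,-r)=-2\,\Psi\Big(t\sqrt{\tfrac{1+\rho}{1-\rho}}\Big). \tag{9}$$
So $J_\rho(r,-r)$ is concave, with its maximum at $r=0$. Apply Theorem 3 to two types of mass $\frac12$ and bias 0, joined symmetrically. We obtain the full Gaussian curve for minimum bisection.

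**Corollary 1.** *For every $0<\rho<1$ and $\epsilon>0$, there is a regular weighted graph in which every bisection cuts edges of weight at least $\frac1\pi\arccos\rho-\epsilon$, while some feasible solution has $\sum w_{ij}\frac{1-v_i\cdot v_j}2\le\frac{1-\rho}2+\epsilon$.*

Theorems 1 and 2 require nonzero biases.

### 7.1 Proof of Theorem 1

Write $\alpha=\alpha_{LLZ}$. The rounding of [LLZ02] projects the vectors $v_i^\perp$ on a Gaussian vector. In its optimal tuning, the thresholds are chosen so that $E[x_i]=\alpha\,v_0\cdot v_i$.

We use the following results of Austrin [Aus07] and of Brakensiek, Huang and Zwick [BHZ24, Sect. 3]. Under the triangle inequalities, this rounding satisfies every 2-SAT clause with probability at least $\alpha$ times its relaxed value. For the clause $x_i\vee x_j$, equality holds when $v_0\cdot v_i=v_0\cdot v_j=b$ and $v_i\cdot v_j=-1+2b$, where $b=0.1624\ldots$. With $\rho=\frac{1-b}{1+b}$, this equality reads
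$$3+J_\rho(\alpha b,-\alpha b)=\alpha\,(4-2b). \tag{10}$$

Our blueprint is Austrin's hard distribution, with the bisection constraint playing the role of negation. It has two types, $+$ and $-$, with masses $\frac12$ and biases $\pm b$. Let $\Delta=\Psi(\Psi^{-1}(\alpha b)/\sqrt b)\in(0,1)$. The pairs $(-,+)$ and $(+,-)$ have probabilities $\frac{1+\Delta}2$ and $\frac{1-\Delta}2$, and both have correlation $\rho$.

Since $-b^2+\rho(1-b^2)=1-2b$, the blueprint is admissible. The balance constraint forces $r_-=-r_+$, so
$$\mathrm{comp}=\frac{4-2b+2\Delta b}4>0.9,\qquad \mathrm{sound}=\max_r\frac{3+2\Delta r+J_\rho(r,-r)}4 .$$
By (9) and the choice of $\Delta$, the maximum is attained at $r=\alpha b$. By (10), $\mathrm{sound}=\alpha\cdot\mathrm{comp}$. Theorem 1 now follows from Theorem 3. $\square$

We recall why the constant is optimal [ABG16]. An edge $(i,j)$ is the clause $\bar x_i\vee x_j$, so the rounding above has expected value at least $\alpha z$. We have $E\sum x_i=0$ and $|\operatorname{Cov}(x_i,x_j)|\le|v_i^\perp\cdot v_j^\perp|$, so $E|\sum x_i|\le\sqrt\epsilon\,n$. Moving a random subset of the larger side then produces a bisection, at an expected cost of at most $2\sqrt\epsilon$.

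### 7.2 Proof of Theorem 2

Let $c=0.689\ldots$ minimize $(1+\frac2\pi\arcsin c)/(1+c)$. The minimum is $\alpha_{GW}$. Let $s=\sqrt{1-c^2}$ and $\gamma=\phi_c$. Let $d_k$ be the $k$-th derivative of $\frac2\pi\arcsin$ at $c$, so that every $d_k$ is positive and $\alpha_{GW}=(1+d_0)/(1+c)$. Define
$$\mathcal A=-\tfrac16\big(\partial_x^3+3c\,\partial_x^2\partial_y+3c\,\partial_x\partial_y^2+\partial_y^3\big),\qquad\mathcal D=\partial_x\partial_y,\qquad\Lambda=\frac{(1-c)(1+3c)}{18\pi s(1+c)} .$$

We first describe a continuous blueprint. Let $\delta>0$ be small and let $L=\ln(1/\delta)$. The types are the numbers $x\in[-L,L]$, and type $x$ has bias $\delta x$. The correlations are
$$\rho(x,y)=\frac{c-\delta^2xy}{\sqrt{(1-\delta^2x^2)(1-\delta^2y^2)}},$$
so every edge has inner product $c$. The measure $\nu$ on $[-L,L]^2$ has density
$$\Big(1+\delta\mathcal A-\delta\mathcal D^4+\frac{\Lambda\delta^2}2\Big(\frac{\mathcal D^3}{d_3}+\frac{9\delta^2\mathcal D^2}{d_2}+\frac{18\delta^4\mathcal D}{d_1}\Big)\Big)\gamma . \tag{11}$$
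This density is symmetric, and equals $(1+o(1))\gamma$ on $[-L,L]^2$ as $\delta\to0$. Let $\mu$ be the marginal of $\nu$.

The term $\mathcal A$ skews the types, so that a typical hyperplane cut is unbalanced and rebalancing it loses value. The last group of terms spreads this loss over all hyperplanes, including the balanced ones. The term $\mathcal D^4$ penalizes cuts that depend strongly on the type. (A rough small-bias analysis of a different problem, MAX BISECTION with negations, appears in [BHPZ25].)

**Lemma 5.** *For all sufficiently small $\delta$, every measurable $r:[-L,L]\to[-1,1]$ with $|\int r\,d\mu|\le\delta^{10}$ satisfies*
$$V(r):=\int J_{\rho(x,y)}(r(x),r(y))\,d\nu\ \le\ d_0-\Omega(\delta^8).$$

The proof, which uses no computer calculation, is in Appendix B.

To obtain a finite blueprint, divide $[-L,L]$ into equal intervals of length at most $\delta^{20}$, and take these as the types. The diagonal squares have mass $O(\delta^{20})$. So we can approximate the masses of the squares, with total error $O(\delta^{20})$, by a symmetric probability distribution with positive rational values on the pairs of distinct intervals. Use its marginal as the masses of the types.

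Let $b_i$ be $\delta$ times the midpoint of interval $i$, plus a common shift of size $O(\delta^{20})$ that makes the mean bias zero. Let $\rho_{ij}=(c-b_ib_j)/(s_is_j)$. The biases are $o(1)$ and $\bar\rho=c+o(1)$, so the blueprint is admissible.

For MAX $\frac n2$-UNCUT we have $\mathrm{comp}=\frac{1+c}2$. Lemma 5, applied to step functions, gives
$$\mathrm{sound}\le\frac{1+d_0}2-\Omega(\delta^8)+O(\delta^{20}).$$
Fix a small $\delta$, and a number $\alpha^*$ strictly between $\mathrm{sound}/\mathrm{comp}$ and $\alpha_{GW}$. Theorem 3 supplies the required regular graphs.

On a regular graph, the linear terms in the objective of MAX $\frac n2$-DENSE-SUBGRAPH vanish, both for bisections and for feasible solutions. That objective is then half the objective of MAX $\frac n2$-UNCUT, and the same bound follows. $\square$

## 8 Concluding Remarks

We showed that, for admissible blueprints, the triangle inequalities and the size constraint can be satisfied together at an arbitrarily small cost. As a result, no rounding of uncorrelated solutions can guarantee more than $\alpha_{LLZ}$ times their value for MAX $\frac n2$-DIRECTED-UNCUT. For the two undirected problems, no rounding can guarantee $\alpha_{GW}$ times their value.

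Several questions remain. We do not know whether correlated solutions make the integrality ratio of MAX $\frac n2$-DIRECTED-UNCUT smaller than $\alpha_{LLZ}$. The exact ratio for MAX $\frac n2$-UNCUT is open even for uncorrelated solutions. It would be most interesting to turn our gaps into hardness results. The reduction of [RST12] from small-set expansion loses a constant factor in the noise rate, so it does not give these ratios.

## A The Sample

We prove Lemma 2, starting with a general claim.

*Claim.* Let $\Omega,\Omega'$ be finite sets with the uniform measure. Let $p:\Omega\times\Omega'\to\mathbb R$ satisfy $E_u\,p(u,v)^2\le D$ for every $v$, and let $u_1,\dots,u_N\in\Omega$ be independent and uniform. Then there is a random variable $Z$, with $EZ\le2|\Sigma|\sqrt{D/N}$, that has the following property. For every $f:\{1,\dots,N\}\to\Sigma$, some randomized map $F:\Omega\to\Sigma$ satisfies
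$$\sum_{\sigma\in\Sigma}E_v\Big|\frac1N\sum_{k:f(k)=\sigma}p(u_k,v)-E_u\big[p(u,v)\Pr[F(u)=\sigma]\big]\Big|\le Z. \tag{12}$$

To see this, put $Ty(u)=E_v\,p(u,v)y(v)$ for $y:\Omega'\to[-1,1]$. The left-hand side of (12) is the maximum, over all families $(y_\sigma)$ of such functions, of
$$\frac1N\sum_kTy_{f(k)}(u_k)-E\,Ty_{F(u)}(u).$$
By the minimax theorem, its minimum over $F$ is at most
$$Z=\max_{(y_\sigma)}\Big[\frac1N\sum_k\max_\sigma Ty_\sigma(u_k)-E_u\max_\sigma Ty_\sigma(u)\Big].$$

By symmetrization, $EZ$ is at most twice the Rademacher average of the functions $\max_\sigma Ty_\sigma$. The identity $\max(a,b)=\frac{a+b}2+\frac{|a-b|}2$ and the contraction principle [LT91, Ch. 4] bound this average by $|\Sigma|$ times that of the functions $Ty$. With independent random signs $\varepsilon_k$, the latter average is
$$E\,E_v\Big|\frac1N\sum_k\varepsilon_kp(u_k,v)\Big|\le\sqrt{D/N}.$$
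This proves the claim.

Let $I(\beta)=1-H(\frac{1-\beta}2)$, where $H$ is the binary entropy function. Since $\bar\rho^{1/\ell}>\max\beta_{ij}$, we can fix $\lambda$ with $I(\max\beta_{ij})<\lambda<I(\bar\rho^{1/\ell})$. Let the lists $X_i$ be independent, each consisting of $N=\lceil2^{\lambda M}\rceil$ independent uniform points.

For independent uniform $u,v$, the Chernoff bound gives
$$\Pr[a(u,v)^\ell>\bar\rho]\le2|C|\,2^{-I(\bar\rho^{1/\ell})M}=o(1/N),\qquad\Pr[a(u,v)>M^{-1/3}]=o(1).$$
By Markov's inequality, (c) and (d) hold with probability $1-o(1)$.

Now fix $(i,j)$ and let $\beta=\beta_{ij}$. Take $\beta$-correlated points $u,v$ conditioned on $|\langle u,v\rangle-\beta|\le M^{-1/3}$, an event of probability $1-o(1)$. Multiply $v$ by a uniform element of $C$. Let $p$ be the density of the resulting pair with respect to the uniform measure. It has uniform marginals and depends only on the two cosets. Moreover,
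$$D:=\max p\le2^{(I(\beta)+o(1))M}=o(N).$$

Give each pair in $X_i\times X_j$ the weight $p(u,v)/N^2$. Each marginal of these weights has expected $\ell_1$ distance at most $\sqrt{D/N}$ from the uniform distribution. Scale down the overweight rows, then the overweight columns, and add the normalized product of the remaining deficits. This gives a distribution $\pi_{ij}$ with uniform marginals. With probability $1-o(1)$ it is within $o(1)$ of the weights in $\ell_1$ distance, and (a) follows.

For (b), apply the claim twice, with $\Omega$ the set of cosets. First take $\Omega'=X_j$ and the sample $X_i$, and replace $f$ by a randomized map on cosets. Then take $\Omega'=\Omega$ and the sample $X_j$, and replace $f'$. With probability $1-o(1)$, both replacements change the joint measure by $o(1)$, simultaneously for all $f,f'$. Removing the conditioning costs another $o(1)$. There are finitely many pairs $(i,j)$, so one choice of the lists works for all of them. $\square$

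## B The Function $V(r)$

We prove Lemma 5. Notation introduced here is local to this appendix, and asymptotics refer to $\delta\to0$. Norms are Gaussian $L^2$ norms, and $\tilde O$ hides powers of $L$. Functions on $[-L,L]$ are extended by zero.

The Gaussian integral of a polynomially bounded function over the complement of $[-L,L]^2$ is smaller than any power of $\delta$. We omit such errors. Up to them, $\mu$ has density $(1+\frac\delta6He_3)\phi$, where $He_j$ is the $j$-th monic Hermite polynomial. We may assume that $V(r)\ge d_0-\delta^2$, since otherwise there is nothing to prove.

### B.1 Reducing to small functions

For $f:\mathbb R^2\to\{\pm1\}$ and a signed density $q$, let
$$[f,q]=\int E[f(x,Z_1)f(y,Z_2)]\,q(x,y)\,dx\,dy,$$
where $Z_1,Z_2$ have correlation $c$. Thus $[f,\gamma]$ is the Gaussian noise stability of $f$.

For $f_\vartheta(x,z)=\operatorname{sgn}(z\cos\vartheta+x\sin\vartheta)$, we have $[f_\vartheta,\phi_{c'}]=\frac2\pi\arcsin(c\cos^2\vartheta+c'\sin^2\vartheta)$. Now $\mathcal D\phi_{c'}=\partial_{c'}\phi_{c'}$, and $\mathcal A\gamma$ is odd under $(x,y)\mapsto(-x,-y)$. Hence
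$$[f_\vartheta,\mathcal D^k\gamma]=d_k\sin^{2k}\vartheta\quad(k\ge0),\qquad[f_\vartheta,\mathcal A\gamma]=0. \tag{13}$$

We use Borell's inequality [Bor85], which states that $[f,\gamma]\le J_c(Ef,Ef)$. We also use its robust form, due to Mossel and Neeman [MN15] (see also [Eld15]). It implies that there is a $\kappa>0$ such that, whenever $|Ef|\le\Delta$ and $[f,\gamma]\ge d_0-\Delta$, some $\vartheta$ satisfies $\|f-f_\vartheta\|=O(\Delta^\kappa)$.

Take $f(x,z)=\operatorname{sgn}(z+\Psi^{-1}(r(x)))$. Then $Ef=O(\delta)$. Since $\rho(x,y)=c+O(\delta^2(x^2+y^2))$, equation (1) gives
$$V(r)=[f,\gamma]+\delta\,[f,(\mathcal A-\mathcal D^4)\gamma]+O(\delta^2).$$
It follows that $[f,\gamma]\ge d_0-O(\delta)$, so $\|f-f_\vartheta\|=O(\delta^\kappa)$ for some $\vartheta$.

Borell's inequality gives $[f,\gamma]\le d_0+O(\delta^2)$, so $[f,(\mathcal A-\mathcal D^4)\gamma]\ge-O(\delta)$. By Cauchy–Schwarz, this last expression is Lipschitz in $f$ with respect to $\|\cdot\|$. Then (13) gives $d_4\sin^8\vartheta=O(\delta+\delta^\kappa)$. As $r(x)=E_zf(x,z)$, we conclude that $\|r\|\le\delta^{\Omega(1)}$.

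We compare $r$ with the functions produced by hyperplane rounding,
$$r_\tau(x)=\Psi\Big(\frac{\tau x}{\sqrt{1-\delta^2x^2}}\Big)\qquad(|x|\le L).$$
For $|\tau|\le L^{-2}$ we have $\int r_\tau\,x\phi=(\sqrt{2/\pi}+o(1))\tau$. By continuity, there is a $\tau$ with $|\tau|=O(\|r\|)$ for which $u=r-r_\tau$ satisfies $\int u\,x\phi=0$. Fix this $\tau$, and put
$$\omega=\sqrt{\tau^2+\delta^2},\qquad H_j=\delta^jHe_j(\tau/\delta).$$
Then $\delta\le\omega\le\delta^{\Omega(1)}$ and $H_j=O(\omega^j)$. In particular, $\tilde O(\omega)=o(1)$, $\sup|r_\tau|=o(1)$ and $\|u\|=o(1)$.

### B.2 The value of $r_\tau$

The integrand of $V(r_\tau)$ is $E[\operatorname{sgn}Y_1\operatorname{sgn}Y_2]$, where $Y$ is Gaussian with mean $\tau(x,y)$ and covariance
$$\begin{pmatrix}1&c\\c&1\end{pmatrix}-\delta^2\begin{pmatrix}x^2&xy\\xy&y^2\end{pmatrix}.$$
It is a smooth function of the mean and the covariance, and it satisfies the heat equation $\partial_{\delta^2}=-\frac12\partial_\tau^2$.

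Let $G_j$ be the homogeneous part of degree $j$ in the Taylor series of $J_c(\Psi(x),\Psi(y))$. Since $e^{-\delta^2\partial_\tau^2/2}\tau^j=H_j$, the integrand equals $\sum_{j<N}H_jG_j(x,y)+\tilde O(\omega^N)$. For a large constant $N$, the error is $O(\delta^{20})$.

Apply (13) with $\tan\vartheta=t$. It shows that $\int G_j\,\mathcal A\gamma=0$, and that $\int G_j\,\mathcal D^k\gamma$ is the coefficient of $t^j$ in $d_k\big(t^2/(1+t^2)\big)^k$. We also have the identity
$$H_6+9\delta^2H_4+18\delta^4H_2=H_3^2-6\delta^6 .$$
Substituting in (11), we get
$$V(r_\tau)=d_0-\delta d_4H_8+\frac{\Lambda\delta^2}2\big(H_3^2-6\delta^6\big)+o(\delta\omega^8). \tag{14}$$

### B.3 The cost of rebalancing

Let $\bar u=\int u\phi$, $u'=u-\bar u$ and $h=\sqrt{2/\pi}\,\delta H_3/6$. Taylor expansion gives
$$r_\tau(x)=\sqrt{2/\pi}\,\big(\tau x-H_3x^3/6\big)+\tilde O(\omega^5).$$
As $r_\tau$ is odd, it follows that $\int r_\tau\,d\mu=-h+o(\delta\omega^3)$. The constraint on $\int r\,d\mu$ therefore gives
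$$\bar u=h+o(\delta\omega^3+\|u\|). \tag{15}$$
We now expand the integrand of $V(r)$ around $r_\tau$, using (2).

*The linear terms.* By symmetry, they contribute $2\int Q\,u(x)\,d\nu$, where $Q=\partial_1J$. Put $w=(y-cx)/s$, so that $x$ and $w$ are independent standard normal variables under $\gamma$. From (1),
$$Q=\Psi\Big(\frac{\tau w}{\sqrt{(1-\delta^2x^2)(1-\delta^2x^2-\delta^2w^2)}}\Big)=\sqrt{\tfrac2\pi}\Big(\tau(1+\delta^2x^2)w-\frac{H_3w^3}6\Big)+\tilde O(\omega^5).$$
We treat the terms of (11) in turn.

- The term $\gamma$ contributes nothing, because $Q$ is odd in $w$.
- The operator $\mathcal D^4$ annihilates polynomials that are cubic in $y$. After integration by parts, its term contributes $\tilde O(\delta\omega^5)\|u\|$.
- The operator $\mathcal D^3$ annihilates the part of $Q$ that is linear in $y$, so its term contributes $O(\delta^2\omega^3)\|u\|$. The terms with $\mathcal D^2$ and $\mathcal D$ contribute $O(\delta^4\omega)\|u\|$.
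- In the coordinates $(x,w)$, the operators $\partial_x$ and $\partial_y$ become $\partial_x-\frac cs\partial_w$ and $\frac1s\partial_w$. In $-6\mathcal A$, the coefficient of $\partial_x^2\partial_w$ is then zero, and the coefficient of $\partial_w^3$ is
$$\theta=\frac{1-3c^2+2c^3}{s^3}=\frac{(1-c)(1+2c)}{s(1+c)}.$$
So the part of $\mathcal A\gamma$ that is odd in $w$ is $\frac\theta6He_3(w)\gamma$. The contribution of $\delta\mathcal A\gamma$ to $\int Qu\,d\nu$ is $-\theta h\bar u+\tilde O(\delta\omega^5)\|u\|$.

Altogether, the linear terms contribute
$$-2\theta h\bar u+o(\delta\omega^3)\|u\|. \tag{16}$$

*The remainders.* Let $u_1=u(x)$ and $u_2=u(y)$. We have $c^2<\frac12$. For $\rho^2<\frac12$, minimizing over $t_1$ gives
$$\lambda_1^2=\frac1{\sqrt{1-\rho^2}}\exp\Big(\frac{t_1^2}2-\frac{(t_2-\rho t_1)^2}{2(1-\rho^2)}\Big)\ge\frac1{\sqrt{1-\rho^2}}\exp\Big(-\frac{t_2^2}{2(1-2\rho^2)}\Big).$$
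As $\sup|r_\tau|=o(1)$, it follows that $R_k\le-(\frac c{2s}-o(1))u_k^2$, however large $u_k$ is.

Fix a small $\xi>0$. If $|u_1|,|u_2|\le\xi$, then $R_{12}=(\frac1s+O(\xi)+o(1))u_1u_2$. Otherwise, $|R_{12}|\le\frac2\xi|u_1u_2|$. Gaussian hypercontractivity and Hölder's inequality give
$$E_\gamma\big[|u_1u_2|\,1_{|u_1|>\xi}\big]\le\Pr[|u|>\xi]^{\frac1{1+c}-\frac12}\,\|u\|^2=o(\|u\|^2).$$
Since $\xi$ is arbitrary and $\nu$ has density $(1+o(1))\gamma$, the remainders contribute at most
$$\frac{E_\gamma[u_1u_2]-c\|u\|^2}s+o(\|u\|^2)\ \le\ \frac{1-c}s\,\bar u^2-\frac{c-c^2}s\|u'\|^2+o(\|u\|^2). \tag{17}$$
The last step holds because $u$ has no Hermite component of degree 1.

By (15), $\|u\|=O(\delta\omega^3+\|u'\|)$. Also, the definition of $\Lambda$ gives $(2\theta-\frac{1-c}s)h^2=\Lambda\delta^2H_3^2$. Add (16) and (17), and substitute (15). The negative multiple of $\|u'\|^2$ absorbs the errors of order $o(\|u'\|^2)$, and we obtain
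$$V(r)-V(r_\tau)\le-\Lambda\delta^2H_3^2+o(\delta^2\omega^6). \tag{18}$$

### B.4 Combining the estimates

By (14) and (18),
$$V(r)-d_0\le-\frac{\Lambda\delta^2}2\big(H_3^2+6\delta^6\big)-\delta d_4H_8+o(\delta^2\omega^6+\delta\omega^8).$$
The polynomial $H_3^2+6\delta^6$ is homogeneous of degree 6 in $(\tau,\delta)$ and is positive away from the origin. It is therefore $\Omega(\omega^6)$. Since $He_8$ is monic, $H_8\ge\frac12\omega^8-O(\delta^8)$. Finally, $\delta^9=o(\delta^2\omega^6)$. Hence
$$V(r)-d_0\le-\Omega(\delta^2\omega^6+\delta\omega^8)\le-\Omega(\delta^8),$$
which proves Lemma 5. $\square$
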